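# How far can norm selection by estimated power go? Sharp limits in high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent general approach to testing a multivariate point null estimates the power of several norm-based tests and uses the best estimate as the test statistic. We study how well this approach can perform over all choices of permutation- and sign-invariant norms. We work in its Gaussian limit experiment, with identity covariance and dimension $d\to\infty$. The loss of a test is the worst-case factor by which it needs more observations than the best such norm for the true alternative.

If the Euclidean norm is a candidate, the loss has order $\sqrt d/\log d$ for both proposed performance metrics. For the multiplicative distance metric the procedure is then asymptotically the Wald test. Over all candidate families, the smallest loss is $d^{1/6+o(1)}$ for the acceptance rate metric. For the multiplicative distance metric it is $(1+o(1))\log d/(9\log R)$, where $R$ is an explicit function of the tuning constants. Both optima are attained by using the maximum norm as the only candidate.

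## 1 Introduction

When many parameters are screened at once, a test must summarize a long vector of estimates by one number. Norms are a common summary, and the best norm depends on the unknown alternative [Pinelis]. It is therefore natural to let the data choose.

Most adaptive tests calibrate each candidate statistic separately and then combine the results [Pan et al., Xu et al., Zhang and Laber]. Their high-dimensional behavior has been studied closely. The limits of sparse detection were found by [Ingster] and attained adaptively by [Donoho and Jin]. More recently, [Kock and Preinerstorfer] built one test that is consistent whenever some $\ell_q$ test with fixed finite $q$ is.

[Elder et al.] proposed a different principle. They treat the observed estimate as the true alternative, compute how well each norm would perform against it, and reject when the best performance is unusually good. They prove consistency and local unbiasedness in fixed dimension. A manuscript version of their paper reports that the $\ell_2$ norm is selected too often. It suggests changing the candidate norms, and it leaves open the effect of the target power 0.8 used in one metric. We know of no earlier analysis of this procedure in growing dimension.

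In this article we determine, for independent standardized coordinates, how much can be gained by changing the candidate symmetric norms. Our lower bounds hold for every family of such norms, finite or infinite. They show that every version of the procedure needs unboundedly more data than Bonferroni's test to detect one nonzero coordinate. Matching upper bounds identify the best version.

Section 2 describes the setting and Section 3 the procedure. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Working Examples

We observe $X\sim N(\mu,I_d)$ and test $H_0:\mu=0$. This is the limit experiment for $\sqrt n$ times a regular asymptotically linear estimator with identity limiting covariance. It covers the uncorrelated design simulated by Elder et al., and any estimator that has been whitened. Multiplying the sample size by $n$ multiplies $\mu$ by $\sqrt n$.

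A norm or set is *symmetric* if it is invariant under permutations and sign changes of the coordinates. A *family* is any nonempty collection of symmetric norms, and it may depend on $d$. Three examples are useful.

1. The $\ell_q$ norms with $q\in\{1,2,4,6,\infty\}$.
2. The norms $(\text{sum of the }k\text{ largest }x_i^2)^{1/2}$, for a grid of values of $k$ that includes $d$.
3. The single norm $\ell_\infty$.

The first two are the adaptive families of Elder et al., and both contain $\ell_2$.

## 3 Testing Procedure

Let $Z\sim N(0,I_d)$ have law $\gamma$, and fix $0<\tau<p<1$. We identify each norm with its centered ball $K$ of measure $\gamma(K)=p$, and put
$$P_K(v)=\Pr(Z+v\in K),\qquad F_K=-\log P_K .$$
The *acceptance rate* metric at $x$ is $P_K(x)$. The *multiplicative distance* metric is $\min\{s\ge0:P_K(sx)\le\tau\}$, and we write $M_K(x)$ for its reciprocal. Typical choices are $p=0.95$ and $\tau=0.2$.

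For a family $\mathcal K$, the adaptive tests $T_{\rm ar}$ and $T_{\rm md}$ reject when, respectively,
$$A(X)=\sup_{K\in\mathcal K}F_K(X)\qquad\text{and}\qquad M(X)=\sup_{K\in\mathcal K}M_K(X)$$
exceed their null $1-\alpha$ quantiles. When $\mathcal K=\{\ell_\infty\}$, these tests differ from the ordinary maximum test, because the metric changes the statistic.

To measure performance, fix $\beta\in(\alpha,1)$. For $h\ne0$, let $n(T,h)$ be the infimum of the $n>0$ for which $T$ has power at least $\beta$ at $\mu=\sqrt n\,h$. Let $n^*(h)$ be the infimum of $n(T,h)$ over all size $\alpha$ tests that reject for large values of a symmetric norm. The *loss* of $T$ is
$$\Lambda(T)=\sup_{h\neq0}\frac{n(T,h)}{n^*(h)} .$$

## 4 Theoretical Results

Throughout, $\alpha,\beta,p,\tau$ are fixed and $d\to\infty$. We write $\|\cdot\|$ for the Euclidean norm.

### 4.1 Families that contain the Euclidean norm

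Let $W(\mu)$ be the power of the size $\alpha$ Wald test, which rejects for large $\|X\|$. Put $g=(\sqrt5-1)/2$.

**Theorem 1.** *Suppose the family contains $\ell_2$.*

*(a) The probability that $T_{\rm md}$ and the Wald test disagree tends to zero, uniformly in $\mu$.*

*(b) Uniformly in $\mu$, the power of $T_{\rm ar}$ lies between $W(\mu)-o(1)$ and $W(\mu/g)+o(1)$. A family of two norms attains the upper bound at $\mu=ae_1$ when $a^2/\sqrt d$ converges.*

*(c) Both tests have loss of order $\sqrt d/\log d$.*

Thus adding norms to $\ell_2$ saves asymptotically nothing under one metric. Under the other it saves at most a factor $g^{-2}\approx2.618$ in sample size. The reason is that $X$ is mostly noise. Each norm is in effect scored against an inflated variance, and against that alternative $\ell_2$ is optimal.

### 4.2 Arbitrary families: the acceptance rate

Put $\sigma_d=d^{1/6}(\log d)^{-1/3}$.

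**Theorem 2.** *(a) For any families, the power of $T_{\rm ar}$ tends to $\alpha$ whenever $\|\mu\|^2/\sigma_d\to0$.*

*(b) For the family $\{\ell_\infty\}$, the power tends to one whenever $\|\mu\|_\infty^2/\sigma_d\to\infty$.*

*(c) For large $d$, every family has $\Lambda(T_{\rm ar})\ge C^{-1}d^{1/6}(\log d)^{-4/3}$, where $C$ depends on neither $d$ nor the family. The family $\{\ell_\infty\}$ has $\Lambda(T_{\rm ar})\le2d^{1/6}$.*

By comparison, Bonferroni's test is consistent once $\|\mu\|_\infty^2\ge(2+\varepsilon)\log d$.

### 4.3 Arbitrary families: the multiplicative distance

Put
$$R=\frac{\log\tau}{\log p}>1,\qquad \lambda=\sqrt{2\log R}.$$

**Theorem 3.** *Fix $\kappa\in[0,1/2)$ and $\rho>0$. Let $\mu$ have $\lceil d^\kappa\rceil$ nonzero coordinates, each of absolute value $(2\rho/\lambda)\log d$.*

*(a) If $\rho<1-\sqrt{1/2+\kappa}$, the power of $T_{\rm md}$ tends to $\alpha$ for any families.*

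*(b) If $\rho>1-\sqrt{1/2+\kappa}$, the power tends to one for the family $\{\ell_\infty\}$.*

*(c) Both $\inf_{\mathcal K}\Lambda(T_{\rm md})$ and the loss for the family $\{\ell_\infty\}$ equal*
$$(1+o(1))\,\frac{\log d}{9\log R}.$$

The classical sparse detection boundary has amplitude of order $\sqrt{\log d}$, whereas this one has order $\log d$. The supremum defining the loss in (c) is asymptotically attained by signals with $d^{1/16}$ equal nonzero coordinates.

## 5 Discussion

In this setting the procedure does best when it selects nothing. With the multiplicative distance, $\ell_\infty$ alone comes within a logarithmic factor of the best symmetric norm at every alternative. Adding $\ell_2$ as a second candidate raises the loss to order $\sqrt d/\log d$.

Theorem 3 also identifies the role of the target power $1-\tau$. To first order, it affects the optimal loss only through $\log R$. For $p=0.95$ and $\tau=0.2$ we have $9\log R\approx31$. The unavoidable loss therefore grows very slowly, and the formula should not be read as an approximation at moderate $d$.

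All results concern the limit experiment with identity covariance. The lower bounds rule out better guarantees that are uniform over covariance matrices, but we claim no upper bounds under correlation. The lower bounds also use the symmetry of each candidate norm. They do not apply to methods that combine $p$-values.

## 6 Appendix

Constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on quantities held fixed. They never depend on $d$, $K$ or the family. "With high probability" means with probability tending to one.

Let $G\sim N(0,I_d)$, let $\phi$ be the standard normal density, and put $\Psi(t)=\Pr(|Z_1|>t)$. Define $m_k=\Psi^{-1}(k/d)$ and $c=m_1$. Then
$$c^2\sim2\log d,\qquad \phi(c)\asymp c/d,\qquad \Psi(t+u)\le e^{-tu}\Psi(t)\quad(t,u\ge0).$$
The function $\psi_b(v)=\Pr(|Z_1+v|\le b)$ satisfies
$$-\psi_b'(v)=\phi(b-v)-\phi(b+v)=2\phi(b)e^{-v^2/2}\sinh(bv).\tag{1}$$

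Let $x^*$ be the decreasing rearrangement of $|x|=(|x_1|,\dots,|x_d|)$. Write $x\prec y$ if every partial sum of $x^*$ is at most the corresponding partial sum of $y^*$. A closed convex symmetric set that contains $y$ contains every $x\prec y$ [Marshall et al.].

### 6.1 Preliminary lemmas

The function $F_K$ is real-analytic and symmetric. It is convex because convolution preserves log-concavity [Prékopa]. Hence it is nondecreasing in each $|v_i|$, and
$$0\le\partial_iF_K(v)\le\partial_jF_K(v)\qquad\text{if }0\le v_i\le v_j.\tag{2}$$
Since $P_K(v)=e^{-\|v\|^2/2}\int_K\prod_i\cosh(v_iy_i)\,d\gamma(y)$, the function $F_K(v)-\|v\|^2/2$ is nonincreasing in each $|v_i|$. The function $M_K$ is the norm with unit ball $\{P_K\ge\tau\}$. It follows that $A$ and $M$ are finite, convex, symmetric and strictly increasing along rays. Both tests therefore have exact size $\alpha$.

The *monotone coupling* places $|X_i|$ and $|G_i|$ at the same quantile of their laws, independently over $i$. It gives $|G_i|\le|X_i|\le|G_i|+|\mu_i|$, and therefore
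$$A(G)\le A(X)\le A(G)+\tfrac12(\|X\|^2-\|G\|^2).\tag{3}$$
The nonnegative difference $\|X\|^2-\|G\|^2$ has mean $\|\mu\|^2$ and variance at most $C\|\mu\|^2$. For the variance, use the coupling bound when $|\mu_i|\le1$ and $\operatorname{var}X_i^2=2+4\mu_i^2$ otherwise. The same coupling shows that power is nondecreasing in each $|\mu_i|$.

Let $\omega(x)$ be $\sqrt d$ times the quadratic Wasserstein distance between the empirical law of $|x_1|,\dots,|x_d|$ and the law of $|Z_1|$. It is 1-Lipschitz, and $\|x^*-y^*\|\le\omega(x)+\omega(y)$.

**Lemma 4.** *(i) $E\omega(G)^2\le C\log\log d$, and $\omega(G)\le C\sqrt{\log d}$ with probability at least $1-1/d$.*

*(ii) Let $J=\lceil c^8\rceil$. With high probability, $|G_k^*/m_k-1|\le c^{-5/2}$ for all $J\le k\le d/2$, and $|G_k^*-m_k|\le d^{-1/3}$ for all $k>d/2$.*

*Proof.* The expected squared Wasserstein distance between the standard normal law and its empirical law from $d$ draws is $O(\log\log d/d)$ [Bobkov and Ledoux, Corollary 6.14]. Taking absolute values decreases this distance. Gaussian concentration completes (i).

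For $J\le k\le d/2$, the number of $|G_i|$ above $(1\pm c^{-5/2})m_k$ is binomial. Its mean differs from $k$, in the required direction, by at least $kc^{-5/2}/C$. Chernoff's bound gives failure probability at most $e^{-c^3/C}$, and we sum over $k$. The range $k>d/2$ follows from the Dvoretzky–Kiefer–Wolfowitz inequality. □

The next lemma bounds the power of the benchmark. For $m=r\sqrt{2\log d}\ge0$, define the nondecreasing function
$$\zeta(m)=\begin{cases}\sqrt{2/d}\,\sinh(m^2/2),&r\le1/2,\\ d^{-(1-r)_+^2},&r>1/2.\end{cases}$$
Its form is that of the classical boundary of [Ingster].

**Lemma 5.** *A symmetric size $\alpha$ test has power at most $\alpha+2\sum_i\zeta(|\mu_i|)$.*

*Proof.* Order the $|\mu_i|$ decreasingly and insert them into the zero vector one at a time. Before step $j$, the last $N=d-j+1$ coordinates have mean zero. The centered conditional expectation of the test given any one of them is the same even function $w$, with $|w|\le1$. By orthogonality, $N\,Ew^2\le1$.

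With $m=|\mu_j|$, step $j$ raises the power by $E[w(Z_1)e^{-m^2/2}\cosh(mZ_1)]$. By Cauchy–Schwarz this is at most $\sqrt{2/N}\sinh(m^2/2)$. For $1/2<r<1$, Hölder's inequality with exponents $1/(1-r)$ and $1/r$ bounds it by $N^{-(1-r)}d^{r(1-r)}$. For $r\ge1$ it is at most one.

In every case the increase is at most $\sqrt{d/N}\,\zeta(m)$. The weights $\sqrt{d/N}$ increase with $j$ and have average at most 2, so Chebyshev's sum inequality finishes the proof. □

Consequently,
$$\sum_i\zeta(|\mu_i|)\ge(\beta-\alpha)/2\qquad\text{whenever }\mu=\sqrt n\,h\text{ with }n>n^*(h).\tag{4}$$

### 6.2 Proof of Theorem 1 (Reduction to the Wald Test)

Let $B$ be the Euclidean ball of measure $p$. Its radius satisfies $r_0^2=d+O(\sqrt d)$.

**Part (a).** We have $M_B(x)=\|x\|/\rho_0$, where $\rho_0^2\asymp\sqrt d$ by the central limit theorem. Take $v$ with $\|v\|=\rho_0$ and $\|v\|_4\le C$. Put $s_0^2=\rho_0^2/d$ and $t=\rho_0^4/(2d)$.

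Let $L_v$ be the $\gamma$-density of $N(v,I)$, averaged over signed permutations of $v$. Let $\tilde L$ be the $\gamma$-density of $N(0,(1+s_0^2)I)$. The entries of a randomly permuted vector are negatively associated [Joag-Dev and Proschan], so the mean of a product of nonnegative increasing functions of distinct entries is at most the product of the means. For a uniform permutation $\pi$, this gives
$$\int L_v^2\,d\gamma=E\prod_i\cosh(v_iv_{\pi(i)})\le\exp\Big(\frac1d\sum_{i,j}\{\cosh(v_iv_j)-1\}\Big)\le e^{t+C/d}.$$
Direct calculation gives $\int L_v\tilde L\,d\gamma=e^t$ and $\int\tilde L^2d\gamma=(1-s_0^4)^{-d/2}=e^{t+O(1/d)}$. Hence $\int(L_v-\tilde L)^2d\gamma\le C/d$.

The function $\tilde L(y)=(1+s_0^2)^{-d/2}\exp\{s_0^2\|y\|^2/(2+2s_0^2)\}$ increases with $\|y\|$, with radial derivative at least $1/C$ outside $B$. The density of $\|Z\|$ is at most one. For any symmetric $K$, put $\varepsilon=\gamma(K\setminus B)=\gamma(B\setminus K)$. Subtracting from $\tilde L$ its value on $\partial B$ gives
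$$P_K(v)-\tau=\int(1_K-1_B)L_v\,d\gamma\ge\varepsilon^2/C-C\sqrt{\varepsilon/d}\ge-Cd^{-2/3}.$$
By convexity of $F_K$, we get $F_K((1-Cd^{-2/3})v)\le\log(1/\tau)$ for a larger $C$. Thus $M_K(v)\le1+Cd^{-2/3}$.

Suppose $\|\mu\|^2=O(\sqrt d)$. Then $v=\rho_0X/\|X\|$ satisfies $\|v\|_4\le C$ with high probability, so
$$\|X\|\le\rho_0M(X)\le\|X\|+Cd^{-1/6}.$$
The case $\mu=0$ shows that the critical values of $\rho_0M(X)$ and $\|X\|$ differ by $o(1)$. Along subsequences $\|X\|-\sqrt d$ has a normal limit, so the two decisions agree with high probability. If instead $\|\mu\|^2/\sqrt d\to\infty$, both tests reject with high probability, since $\rho_0M(X)\ge\|X\|$ always. Passing to subsequences gives uniformity.

**Part (b).** Note that $g^2+g=1$. Let $Q_x=N(gx,gI)$, so that $\int Q_x\,d\gamma(x)=\gamma$. A change of measure gives
$$P_K(x)=g^{d/2}e^{-g^2\|x\|^2/2}\int_Ke^{g\|y\|^2/2}\,dQ_x(y).\tag{5}$$
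Taking $K=B$ shows that, for every $x$,
$$A(x)\ge A_0(x):=\tfrac12(g^2\|x\|^2-gr_0^2-d\log g).$$

For the reverse bound, take any $K$ and let $S=K\cap\{\|y\|^2>r_0^2-1\}$. Then
$$\gamma(S)\ge\Pr(r_0^2-1<\|Z\|^2\le r_0^2)\gtrsim d^{-1/2}.$$
By Lemma 4(i), some $x'$ with $\omega(x')\le C\sqrt{\log d}$ has $Q_{x'}(S)\ge1/d$. The map $x\mapsto Q_x(S)$ is symmetric, so Cauchy–Schwarz gives
$$Q_{x'}(S)^2\le Q_x(S)\exp(g\|x^*-x'^*\|^2).$$
Thus $Q_x(S)\ge d^{-C}$ whenever $\omega(x)\le C\sqrt{\log d}$. By (5), $A(G)\le A_0(G)+C\log d$ with high probability.

Let $\tilde A=(2A+gr_0^2+d\log g)/g^2$. Its critical value is within $o(\sqrt d)$ of that of $\|X\|^2$. By (3),
$$\|X\|^2\le\tilde A(X)\le\|G\|^2+\|\mu\|^2/g^2+O_P(\|\mu\|+\log d).$$
Both bounds in (b) follow from the central limit theorem along subsequences.

For attainment, use $B$ and $K=B'\cap[-2c,2c]^d$, where the Euclidean ball $B'$ is chosen to make $\gamma(K)=p$. Its squared radius is $r_0^2+o(1)$. Bounding $Q_x(|y_1|\le2c)$ in (5) gives
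$$F_K(x)\ge A_0(x)+\frac{(g|x_1|-2c)_+^2}{2g}-o(1).$$
For $\mu=ae_1$ with $a^2=O(\sqrt d)$, this yields $\tilde A(X)\ge\|G\|^2+(1+1/g)a^2-o_P(\sqrt d)$. Finally, $1+1/g=g^{-2}$.

**Part (c).** By (a) and (b), $n(T,h)\asymp\sqrt d/\|h\|^2$ uniformly in $h$. If $\|\mu\|^2\le\frac12\log d$, then $\sum_i\zeta(|\mu_i|)\le d^{-1/4}$. So (4) gives $n^*(h)\|h\|^2\ge\frac12\log d$. The maximum test gives $n^*(e_1)\le(2+o(1))\log d$. □

### 6.3 Proof of Theorem 2 (Limits of the Acceptance Rate)

Call $x$ *typical* if $\omega(x)\le d^{1/4}$ and, for every interval $I\subset[0,0.7c]$ of length $|I|\ge1/c$,
$$\#\{i:|x_i|\in I\}\ge\tfrac12d\,|I|\min_I\phi .$$
With high probability $G$ is typical, and it remains so after any $d^{1/3}$ coordinates are each moved by at most $c$. The first requirement follows from Lemma 4(i). For the second, use a grid of mesh $1/(4c)$. Each cell in $[0,0.7c]$ has expected count at least $\sqrt d$. By Chebyshev's inequality, all these cells hold at least three quarters of their expected counts with high probability.

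The key step says that no symmetric body is much less sensitive than the cube to coordinates near $2c/3$.

**Lemma 6.** *Let $u_0=15+\log\{2/(1-p)\}$. For large $d$, every $K$, every typical $x\ge0$ and every $j$ with $x_j\in[2c/3,2c/3+1]$,*
$$\partial_jF_K(x)\ge\phi(c+u_0/c-x_j).$$

*Proof.* Put $\ell=x_j$ and $w=c+u_0/c-\ell=c/3+O(1)$. Suppose that $\partial_jF_K(x)<\phi(w)=d^{-1/9+o(1)}$. Let $Y$ have the law $\nu$ of $x+Z$ conditioned on $K$. By symmetry and convexity, $y=EY^*$ lies in $K$. We show that $\Pr(G\prec y)>p$, which contradicts $\gamma(K)=p$.

Given its other coordinates, $Y_i$ is $N(x_i,1)$ restricted to an interval $[-b_i,b_i]$. Therefore
$$\partial_iF_K(x)=x_i-EY_i=E\,h(b_i,x_i),\qquad h(b,v)=-\psi_b'(v)/\psi_b(v).$$
The function $h$ is nonnegative for $v\geq 0$. It decreases in $b$, because $v-h(b,v)$ is the mean of $|V|\tanh(v|V|)$ given $|V|\le b$, where $V\sim N(v,1)$. By (1), $h(v+u,v)\ge\phi(u)/2$ for $v\ge1$ and $u\ge0$. With (2) and Markov's inequality, this gives
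$$\nu(b_i\le x_i+u)\le2\phi(w)/\phi(u)\qquad(1\le x_i\le\ell,\ u\ge0).\tag{6}$$

Let $t_i$ be the $k$th largest absolute coordinate of $Y$ when coordinate $i$ is omitted. Then $t_i\le Y_k^*$, and exactly $k$ indices satisfy $|Y_i|>t_i$. For $0\le t<T$, put $q_i=\Pr(t<x_i+Z_1\le T)$. Conditioning on the other coordinates gives $k\ge\sum_iq_i\,\nu(t_i\le t,\ b_i\ge T)$. Hence, for any index set $S$,
$$\nu(Y_k^*\le t)\le\frac{k}{\sum_{i\in S}q_i}+\max_{i\in S}\nu(b_i<T).\tag{7}$$
We now treat three ranges of $k$. Here $\delta>0$ is a small absolute constant.

*Range $k\le d^{1/3}$.* Take $S=\{i:\ell-1/c\le x_i\le\ell\}$, which has at least $d^{5/9-o(1)}$ elements. For $0\le u\le w$, take $T=\ell+u-1/c$ and $t=T-1/c$. Then $q_i\ge\phi(w)/c$, so (6) and (7) give
$$\nu(Y_k^*\le\ell+u-2/c)\le d^{-1/10}+2e^{-(w-u)w/2}.$$
Integrate this bound, using the case $u=0$ for smaller thresholds. The result is
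$$y_k\ge\ell+w-2/c-4/w-o(1/c)\ge c+(u_0-15)/c .$$
The probability that $G_1^*$ exceeds the right side is at most $e^{-(u_0-15)}=(1-p)/2$.

*Range $d^{1/3}<k\le\delta d$.* Here $m=m_k\le0.82c$, and $m$ is large when $\delta$ is small. Take $S=\{i:0.75m\le x_i\le0.75m+1\}$, $t=1.1m$ and $T=t+1$. Then
$$\sum_{i\in S}q_i\ge\tfrac12d\,\phi(0.75m+1)\phi(0.35m+1)\ge100\,de^{-m^2/2}\ge100k .$$
Also $T\le x_i+0.3c$, so the last term in (7) is $o(1)$ by (6). Thus $y_k\ge1.07m_k$. By Lemma 4(ii), $G_k^*\le y_k$ throughout this range with high probability.

*Range $k>\delta d$.* The sum $y_1+\dots+y_k$ is at least the sum of $E|Y_i|$ over the $k$ largest coordinates of $x$. Since $\omega(x)=o(\sqrt d)$, the coordinates above $\ell$ have sum $o(d)$. Every other coordinate satisfies
$$E|Y_i|=x_i-\partial_iF_K(x)+2E(Y_i)_-=x_i-o(1)+2E(Y_i)_- .$$
The coordinates of rank between $\delta d/2$ and $\delta d$ lie in $[1,C]$. For these, (6) gives $b_i\ge1$ with high probability, so $E(Y_i)_-\ge1/C$. Therefore
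$$\sum_{i\le k}y_i\ge\sum_{i\le k}x_i^*+d/C .$$
The partial sums of $G^*$ and $x^*$ differ by at most $\sqrt d\,\{\omega(x)+\omega(G)\}=o_P(d)$.

Together the three ranges give $\Pr(G\prec y)\ge(1+p)/2-o(1)>p$. □

**Part (a).** Define $H(t)=\int_{2c/3}^t\phi(c+u_0/c-s)\,ds$ on $[2c/3,2c/3+1]$, and $H=0$ elsewhere. On this interval $H(t)\lesssim\phi(c-t)/c$, and the reverse bound holds on its upper half. We use the identity
$$t^2/2+(c-t)^2=c^2/3+\tfrac32(t-2c/3)^2.\tag{8}$$
Writing $EH$ for $EH(|Z_1|)$, and similarly for $EH^2$, we obtain
$$EH=d^{-5/9+o(1)},\qquad V^2:=d\,EH^2\asymp dc^{-2}e^{-c^2/3}\asymp\sigma_d^2 .$$

Fix $\varepsilon\in(0,1)$ and put $\eta=\varepsilon/V$. Independently over $i$, with probability $\eta EH$, replace $|G_i|$ by a draw $\xi_i$ whose density relative to the law of $|Z_1|$ is $H/EH$. Call the resulting vector $G'$. Each coordinate of $G'$ has relative density $1+\eta(H-EH)$. The chi-square divergence of $G'$ from $|G|$ is thus at most $e^{\varepsilon^2}-1$, and the total variation distance is at most $\varepsilon$.

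The expected number of replacements is $d^{5/18+o(1)}$, and $\Psi(2c/3)=d^{-4/9+o(1)}$. With high probability, then, fewer than $d^{1/3}$ coordinates are replaced and all of them start below $2c/3$. Raise these coordinates continuously, one at a time. Every intermediate vector is typical, so Lemma 6 gives, for all $K$ at once,
$$F_K(G')\ge F_K(G)+\sum_{i\text{ replaced}}H(\xi_i).$$
The sum has mean $d\eta EH^2=\varepsilon V$ and variance at most $\varepsilon V$. Hence $A(G')\ge A(G)+\varepsilon V/2$ with high probability.

Let $q$ be the critical value. If $\|\mu\|^2=o(\sigma_d)$, then (3) gives
$$\Pr(A(X)>q)\le\Pr(A(G)>q-\varepsilon V/2)+o(1)\le\Pr(A(G')>q)+o(1)\le\alpha+\varepsilon+o(1).$$
Power is always at least $\alpha$, which proves (a).

**Part (b).** The cube of measure $p$ is $[-t,t]^d$, where $\Psi(t)\sim\log(1/p)/d$ and $t=c+O(1/c)$. Here $A(x)=\sum_if(x_i)$ with $f=-\log\psi_t$.

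For $|v|\le t$ we have $f(v)\le3\Psi(t-|v|)$, and for all $v$ we have $f(v)\le1+v^2/2$. The Mills bound and (8), with $t$ in place of $c$, give
$$\operatorname{var}A(G)\le d\,Ef(G_1)^2\lesssim dt^{-2}e^{-t^2/3}+c^4\lesssim\sigma_d^2 .$$
So the power tends to one whenever $\{A(X)-A(G)\}/\sigma_d\to\infty$ in probability under the monotone coupling. Every term $f(X_i)-f(G_i)$ is nonnegative, and $f(v)\ge(|v|-t)_+^2/2$. This proves (b).

**Part (c).** The lower bound follows from (a) and $n^*(e_1)\lesssim\log d$.

For the upper bound, take $\mu=\sqrt{2n^*(h)}\,h$ for any sequence of directions $h$. We show that the power at $d^{1/12}\mu$ tends to one. If $\|\mu\|_\infty\ge1$, this follows from (b). Otherwise (4) gives $\|\mu\|^2\gtrsim\sqrt d$, and we put $a_i=d^{1/12}|\mu_i|\le d^{1/12}$.

The difference $A(X)-A(G)$ is at least $\sum_i\{\psi_t(G_i)-\psi_t(X_i)\}$, a sum of independent variables in $[0,1]$. With $b=t/\sqrt2$, the $i$th variable has mean $\psi_b(0)-\psi_b(a_i/\sqrt2)$. For $0\le v\le b$ we have $e^{-v^2/2}\sinh(bv)\ge bv/2$, and $\phi(b)\gtrsim d^{-1/2}$. By (1), the mean is therefore $\gtrsim a_i^2/\sqrt d$ when $a_i\le t$. When $a_i>t$ it is at least $1/4\ge a_i^2/\sqrt d$.

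The sum thus has mean $\gtrsim d^{1/6}$, and its variance is at most its mean. Since $d^{1/6}/\sigma_d\to\infty$, the power tends to one. □

### 6.4 Proof of Theorem 3 (Limits of the Multiplicative Distance)

We first show that the cube is asymptotically the symmetric body that loses the least measure under a small contraction. Related results are the S-inequality of [Latała and Oleszkiewicz], in which slabs are extremal among centrally symmetric bodies, and the superconcentration bounds of [Tikhomirov]. We need the sharp constant for our smaller class.

**Lemma 7.** *Fix $y>0$ and $1<R'<e^y$. Uniformly over symmetric $K$ with $\gamma(K)=p$,*
$$\Pr\{(1+y/c^2)G\in K\}\le p^{R'}+o(1).$$
*Consequently, for each fixed $u>\lambda$, with high probability $M_K(G)\ge c/u$ for all such $K$.*

*Proof.* Let $\Xi$ have independent coordinates with distribution function $(1-\Psi)^{R'}$. Every closed set $\mathcal D\subset[0,\infty)^d$ that is preserved by decreasing coordinates satisfies
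$$\Pr(\Xi\in\mathcal D)\le\Pr(|G|\in\mathcal D)^{R'}.\tag{9}$$
This is a continuous form of [Grimmett, Theorem 2.38]. It follows by induction on $d$ from
$$\int_0^1f(z)^{R'}R'z^{R'-1}dz\le\Big(\int_0^1f\Big)^{R'}$$
for nonincreasing $f\ge0$, which holds because $zf(z)\le\int_0^zf$.

Put $\theta=1+y/c^2$ and $w=\{1+y/(2c^2)\}(m_{J+1},\dots,m_d)$. Let $G^{\rm tail}=(G^*_{J+1},\dots,G_d^*)$. By Lemma 4(ii), with high probability
$$G^{\rm tail}\prec w\prec\theta G^{\rm tail}.$$
Let $\mathcal D=\{z\ge0:(z_1^*,\dots,z_J^*,w)\in K\}$. On this event, $|G|\in\mathcal D$ implies $G\in K$, and $\theta G\in K$ implies $\theta|G|\in\mathcal D$.

Couple $\Xi_i$ and $|G_i|$ at the same quantile. If $y|G_i|^2/c^2\ge\log R'$, then $R'\Psi(\theta|G_i|)\le\Psi(|G_i|)$, so $\Xi_i\le\theta|G_i|$. Since $G_J^*/c\to1$ in probability, this applies to the $J$ largest coordinates with high probability. Therefore, by (9),
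$$\Pr(\theta G\in K)\le\Pr(\Xi\in\mathcal D)+o(1)\le\{p+o(1)\}^{R'}+o(1).$$

For the consequence, put $s=u/c$ and choose $\log R<\log R'<y<u^2/2$. For large $d$,
$$EP_K(sG)=\Pr(\sqrt{1+s^2}\,G\in K)\le p^{R'}+o(1),$$
and $p^{R'}<p^R=\tau$. The function $P_K$ is symmetric and 1-Lipschitz. Hence
$$|P_K(sG)-EP_K(sG)|\le s\{\omega(G)+E\omega(G)\},$$
which tends to zero in probability by Lemma 4(i). □

**Lemma 8.** *Fix $u>0$ and $\theta\in(0,1)$, and put $a=\theta c^2/u$. Suppose that $x\ge0$, that $x_1=a$, that at least $d/4$ coordinates of $x$ are at least one, and that $M_K(x)\ge c/u$. Then*
$$M_K(x)\le(1+\eta)M_K(0,x_2,\dots,x_d),\qquad\eta=d^{-(1-\theta)^2+o(1)}.$$

*Proof.* Put $s=1/M_K(x)$, so that $sa\le\theta c$. Let $v=s(1,x_2,\dots,x_d)$ and $D=\langle v,\nabla F_K(v)\rangle$. By (2), $s\,\partial_1F_K(v)\le4D/d$.

Conditioning on $Z_2,\dots,Z_d$ gives $P_K(z,v_2,\dots,v_d)=E\psi_b(z)$ for a random $b\ge0$ that does not depend on $z$. For $b\le c$, apply (1) and $y\le\sinh y\le ye^y$ to get
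$$\psi_b(s)-\psi_b(sa)\le a^2e^{s^2/2}e^{(\theta-\theta^2/2)c^2}\{-s\psi_b'(s)\}.$$
For $b>c$, the left side is at most $\Psi((1-\theta)c)$. Take expectations and use $P_K(sx)=\tau$. This gives
$$0\le\Delta:=\log\{P_K(v)/\tau\}\le\eta_0(D+1),\qquad\eta_0=d^{-(1-\theta)^2+o(1)}.$$

By convexity, $D\ge F_K(v)-F_K(0)=\log(p/\tau)-\Delta$. Hence $D\gtrsim1$ and $\Delta\le C\eta_0D$. For $\eta=C\eta_0+8/d$, convexity also gives
$$F_K\big((1+\eta)s(0,x_2,\dots,x_d)\big)\ge F_K(v)+(\eta-8/d)D\ge\log(1/\tau).$$
This is the claim. □

**Part (a).** Choose $u>\lambda$ and $\theta$ with $\rho u/\lambda<\theta<1-\sqrt{1/2+\kappa}$, and write $X=\mu+G$. With high probability, the following all hold:

- $|X_i|$ and $|G_i|$ are at most $a=\theta c^2/u$ on the support of $\mu$;
- at least $d/4$ of the $|G_i|$ exceed one;
- the conclusion of Lemma 7 holds.

Start from the vector equal to $a$ on the support and to $|G|$ elsewhere. It dominates $|X|$. Lower its support coordinates to $|G_i|$ one at a time. Every intermediate vector dominates $|G|$, so Lemma 8 applies at each step and for every $K$. Since $\kappa-(1-\theta)^2<-1/2$,
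$$M(X)\le(1+\eta)^{\lceil d^\kappa\rceil}M(G)=M\big((1+\epsilon_d)G\big),\qquad\epsilon_d=o(d^{-1/2}).$$
By Pinsker's inequality, $(1+\epsilon_d)G$ and $G$ are within $\epsilon_d\sqrt d=o(1)$ in total variation. Hence the power tends to $\alpha$.

**Part (b).** Use the cube $[-t,t]^d$ and the function $f$ of Section 6.3, and put $\chi=1-\psi_t$. We have $\chi(v)\le\Psi(t)e^{(t+1)|v|}$, and $\chi\le f\le\chi+C\chi^2$ on $[-t,t]$. Uniformly for bounded $u$,
$$d\,E\chi(uG_1/c)=d\,\Psi\big(t/\sqrt{1+u^2/c^2}\big)\to e^{u^2/2}\log(1/p).$$
The event $|uG_1/c|>t$ has probability at most $e^{-c^4/C}$. It follows that $\sum_if(uG_i/c)$ has the same limiting mean, and variance $O(1/d)$.

Let $s$ be the reciprocal of the critical value of $M$. The test rejects exactly when $\sum_if(sX_i)>\log(1/\tau)$. Because its size is $\alpha$, we conclude that $sc\to\lambda$ and
$$\sum_if(sG_i)=\log(1/\tau)+O_P(d^{-1/2}).$$
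Under the monotone coupling, define the independent nonnegative variables
$$U_i=\sqrt d\,\{\chi(sX_i)-\chi(sG_i)\}.$$
Increments of $f$ dominate those of $\chi$, so the power tends to one if $\sum_iU_i\to\infty$ in probability. Either of the following conditions is sufficient.

- **(S1)** $\liminf s\|\mu\|_\infty/c>1-1/\sqrt2$. For the largest coordinate, $\sqrt d\,\chi(sX_i)\to\infty$ in probability, while $\chi(sG_i)=O_P(1/d)$.
- **(S2)** $\sum_iE\min(U_i,1)\to\infty$. This suffices by Chebyshev's inequality.

To check (S2), put $a=|\mu_i|$ and consider the event $0.7\le|G_i|\le1$, which has fixed positive probability. On this event $|X_i|\ge a$, since the median of $|X_i|$ is at least $a$. If $a\le2$, then also $|X_i|-|G_i|\gtrsim a^2$, because $\psi_y(0)-\psi_y(a)\gtrsim a^2$ for $y\in[0.7,1]$ and $|X_i|$ has density at most one.

Now integrate (1), using $\phi(t)\asymp c/d$. For $a\le2$ integrate between $s|G_i|$ and $s|X_i|$. For $a>2$ integrate over $[v/2,v]$, where $v=\min(sa,t)$. On the event above,
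$$U_i\gtrsim\begin{cases}d^{-1/2}a^2,&a\le2,\\ d^{-1/2}\exp(tv-v^2/2),&a>2.\end{cases}\tag{10}$$

In part (b) we may assume $\rho<1$ by monotonicity, and $sa\sim\rho c$. If $\kappa=0$, then (S1) holds. If $\kappa>0$, the second bound in (10) equals $d^{1/2-(1-\rho)^2+o(1)}$, so (S2) holds.

**Part (c), lower bound.** Let $h$ have $\lceil d^{1/16}\rceil$ coordinates equal to one and the rest zero. By (a), for every $\varepsilon\in(0,1/4)$ and large $d$, all families satisfy
$$n(T_{\rm md},h)\ge(1/4-\varepsilon)^2c^4/\lambda^2 .$$
The maximum test is consistent at amplitude $(3/4+\varepsilon)c$, because $d^{1/16}\Psi((1/4-\varepsilon/2)c)\to\infty$. So $n^*(h)\le(3/4+\varepsilon)^2c^2$. Letting $\varepsilon\downarrow0$ gives
$$\inf_{\mathcal K}\Lambda(T_{\rm md})\ge(1-o(1))\frac{c^2}{9\lambda^2}=(1-o(1))\frac{\log d}{9\log R}.$$

**Part (c), upper bound.** Fix $\varepsilon>0$, and take $\mu=\sqrt{(1+\varepsilon)n^*(h)}\,h$ for any sequence of directions. It suffices to show that the cube test has power tending to one at $(1+\varepsilon)c\mu/(3\lambda)$.

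Consider a coordinate with $m=|\mu_i|=r\sqrt{2\log d}$, and let $a$ be its rescaled value. For large $d$ we have $sa\ge(1+\varepsilon/2)m/3$. If some coordinate has $r\ge0.9$, then (S1) holds. Otherwise $\zeta(m)\le d^{-1/100}$ for every coordinate. We claim that the lower bound (10), divided by $\zeta(m)$, tends to infinity uniformly over nonzero coordinates.

- If $a\le2$, then $\zeta(m)\lesssim m^2/\sqrt d$, and the ratio is $\gtrsim c^2$.
- If $a>2$ and $r\le1/2$, then $v\ge m/3$ and $\zeta(m)\le m^2e^{m^2/2}/\sqrt d$. Since $m\le(1/2+o(1))t$, the ratio is
$$\gtrsim m^{-2}\exp(tm/3-5m^2/9)\ge m^{-2}e^{tm/20}\gtrsim t^2 .$$
- If $1/2<r<0.9$, there is $\delta=\delta(\varepsilon)>0$ such that the ratio is at least $d$ raised to the power
$$\delta+\tfrac12-(1-r/3)^2+(1-r)^2=\delta+\tfrac89(r-3/4)^2 .$$

Hence $E\min(U_i,1)/\zeta(|\mu_i|)\to\infty$ uniformly over nonzero coordinates. By (4), condition (S2) holds. For large $d$ we therefore have $\Lambda(T_{\rm md})\le(1+\varepsilon)^3c^2/(9\lambda^2)$, and $\varepsilon$ is arbitrary. □
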